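\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}

\title{A Levenberg-Marquardt method using a reusable ensemble\\
with sharp sample complexity results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational data assimilation, the background covariance that defines the
least-squares objective is often known only through an ensemble of samples.
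Bergou, Diouane, Kungurtsev and Royer approached such problems with a
stochastic Levenberg-Marquardt method. Their analysis measures stationarity by
a scaled gradient and calls for a new ensemble at every iteration.

We ask how many ensemble members are needed in total to bring this scaled
gradient, measured in the background metric, below $\epsilon_d$ in dimension
$n$. We determine the answer together with its constant: it is asymptotically
$n/\epsilon_d^2$. For every $\epsilon_d\in(0,1)$ and smooth nonlinear
observation operators, this budget is attained as $n\to\infty$ by a
Levenberg-Marquardt method, and no method can lower it, even for linear
observations. When $\epsilon_d\to0$ as well, the same answer holds for
arbitrary continuously differentiable operators, whereas minimizing the
objective built on the empirical covariance can require four times as many
members. Our main tool is a procedure that answers adaptively chosen
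covariance-vector products from one ensemble, each as accurately as a new
ensemble of the same size would.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many inverse problems are solved by minimizing the sum of two squared norms,
one for the misfit to the observations and one for the distance to a
background state. The second norm is defined by a covariance matrix that is
rarely available. Ensemble methods replace it with the empirical covariance of
a set of samples, called members. Since each member may cost a run of a
large simulation, their number is a primary measure of expense.

Levenberg-Marquardt schemes are a common way of combining ensembles with
nonlinear observation operators~\cite{BGM,CCS}. Bergou, Gratton and
Vicente~\cite{BGV} studied them as methods based on random models. Bergou,
Diouane, Kungurtsev and Royer~\cite{BDKR} then allowed for noisy function
values. They considered a family of stopping tests, among them the one of
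Cartis, Gould and Toint~\cite{CGT}, which asks that the residual norm be below
$\epsilon_p$ or that the ratio of the gradient norm to the residual norm be
below $\epsilon_d$. For this test, they bound the expected number of
iterations by $\mathcal{O}(\epsilon_d^{-2}\epsilon_p^{-2})$. In the ensemble
setting, each of these iterations needs a new ensemble that is larger than the
state dimension~$n$. The correlations created by sharing an ensemble, and the
use of fewer than $n$ members, are left there as open issues.

Later complexity results for Gauss-Newton methods, including lower
bounds~\cite{MOT,YG}, count evaluations of the residual and its derivatives
rather than members. Ensemble sizes have been studied by Al-Ghattas and
Sanz-Alonso~\cite{AS}, who bound the Euclidean error of a single ensemble
update, up to constants, in terms of an effective dimension of the covariance.
Another route is to estimate the covariance well in all directions at once, as
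Donoho and Ghorbani~\cite{DG} do in the spiked model. For an unstructured
covariance, the classical limits of the extreme Wishart
eigenvalues~\cite{Geman,Silverstein} show in this way that about
$4n/\epsilon_d^2$ members suffice when $\epsilon_d$ is small. This is the best
guarantee that we can draw from the literature, and we know of no lower bound
for the optimization problem itself.

In this paper, we show that the optimal number of members is asymptotically
$n/\epsilon_d^2$. The gradient is measured in the metric of the true
background covariance, on which no structure is assumed. We give a
Levenberg-Marquardt method that attains this budget on smooth, possibly
nonconvex problems (Theorem~\ref{th:upper}). We prove that no method does
better, even with a linear observation operator (Theorem~\ref{th:lower}). For
small tolerances, we remove all quantitative smoothness assumptions
(Theorem~\ref{th:general}). Nonlinearity therefore has no cost to leading
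order. It does have one for the empirical covariance formulation, for which
the factor four is real (Proposition~\ref{pr:plugin}): a nonlinear problem can
steer the solution toward the directions in which the ensemble is least
accurate.

This effect is akin to what is called inbreeding in data assimilation, where
it is countered by splitting the ensemble~\cite{HM}. It is also an instance of
overfitting in adaptive data analysis~\cite{Dwork}. We remove it by deflating
the ensemble after each product, and by using small validation ensembles to
relate new directions to old ones (Theorem~\ref{th:key}). The proof rests on
the fact that the Schur complements of a Wishart matrix remain Wishart under
adaptive queries, which Braverman et al.~\cite{BHSW} used to derive lower
bounds. Our correction plays the role of the Onsager term in approximate
message passing~\cite{BM,Bolthausen}, but it needs neither the population
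covariance nor any regularity of the rule that selects the queries.

Section~\ref{sec:algo} states the problem and the method, and
Section~\ref{sec:proba} gives the accuracy properties of the ensemble
products. The upper and lower bounds are proved in Section~\ref{sec:theory}.
Section~\ref{sec:appli} deals with arbitrary observation operators and with
the empirical covariance formulation. We conclude in Section~\ref{sec:conc}.

\section{A Levenberg-Marquardt algorithm based on a reusable ensemble}
\label{sec:algo}

We consider the problem of~\cite[Section 5.1]{BDKR}, with the known background
state translated to the origin:
\begin{equation}\label{eq:pb}
\min_{x\in\real^n}\ f(x):=\tfrac12\|r(x)\|^2=\tfrac12\|x\|_{B^{-1}}^2+\phi(x),
\qquad
r(x):=\begin{pmatrix}B^{-1/2}x\\ h(x)\end{pmatrix},\qquad
\phi:=\tfrac12\|h\|^2 .
\end{equation}
Here $\|\cdot\|$ is the Euclidean or spectral norm, and
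$\|v\|_S^2=v^\top Sv$. The map $h(x)=R^{-1/2}(\mathcal H(x)-y)$ is formed from
the observation operator $\mathcal H$, the data $y$ and their covariance $R$.
It is known and continuously differentiable, with Jacobian $J$. The matrix
$B\succ0$ is unknown. Throughout, $C$ denotes a sufficiently large universal
constant whose value may change from line to line.

\subsection{Ensembles and stationarity}

A \emph{member} is an independent draw from $\mathcal N(0,B)$, and the
empirical covariance of members $\xi_1,\dots,\xi_N$ is
$\frac1N\sum_l\xi_l\xi_l^\top$. A \emph{method with budget $N$} is a
measurable, possibly randomized rule that knows $h$, draws at most $N$ members
and returns a point. Its goal is to satisfy
\begin{equation}\label{eq:test}
\|r(x)\|\le\epsilon_p\qquad\text{or}\qquad
G(x):=\frac{\|\nabla f(x)\|_B}{\|r(x)\|}\le\epsilon_d ,
\end{equation}
where $\epsilon_p>0$ and $\epsilon_d\in(0,1)$. This is the test of index
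$\mathfrak i=0$ in~\cite{BDKR}, the only scale-invariant one in that family.
We apply it in the control variable $B^{-1/2}x$, so that it does not depend on
the coordinates chosen for the state. We assume that $\|h(0)\|>\epsilon_p$,
since the origin passes the test otherwise. In particular, $r$ never vanishes.

\subsection{Ensemble products}

Let $\hat B$ be the empirical covariance of $N\ge n$ members, and let
$c:=n/N$. For a fixed vector $\lambda$, we have
$\mathbb E\|\hat B\lambda-B\lambda\|_{B^{-1}}^2=\frac{n+1}{N}\|\lambda\|_B^2$,
so the relative error is about $\sqrt c$. When $\lambda$ depends on $\hat B$,
as it does in any iterative method, this error can be as large as
$2\sqrt c+c$. The following procedure keeps it near $\sqrt c$.

\begin{algo}[Covariance-vector products from a reusable ensemble]
\label{alg:query}\leavevmode
\begin{description}
\item[Initialization.] Choose integers $N$ and $m$. Let $W_0$ be the empirical
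covariance of $N$ members. Set $i=0$, and let $Q$ and $A$ be matrices with $n$
rows and no columns.
\item[On a query $\lambda\in\real^n$.]\leavevmode
\begin{enumerate}
\item If $\lambda\in\range Q$, go to Step 4. Otherwise, increase $i$ by one.
\item Let $V_i$ be the empirical covariance of $m$ new members (a validation
ensemble). Compute $q_i\in\range[Q\ \lambda]$ with $Q^\top V_iq_i=0$,
$q_i^\top V_iq_i=1$ and $\lambda^\top V_iq_i>0$.
\item Set $a_i=W_{i-1}q_i$ and $W_i=W_{i-1}-a_ia_i^\top/(q_i^\top a_i)$.
Append $q_i$ to $Q$ and $a_i$ to $A$.
\item Write $\lambda=Qw$ and return $\tilde B\lambda:=Aw$.
\end{enumerate}
\end{description}
\end{algo}

Thus only the new component of a query is multiplied by the deflated
covariance, and the rest is answered from memory. No $n\times n$ matrix has to
be formed or inverted.

\subsection{Algorithmic framework}

Our method queries the gradients of $\phi$ and works in the range of $A$. This
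search space is the analogue of the one used by covariance-preconditioned
Krylov solvers~\cite{DR,GT}. Two features are specific to our setting. The
unknown matrix $A^\top B^{-1}A$ is replaced by
\begin{equation}\label{eq:M}
M:=Q^\top A+A^\top Q-(1-c)I ,
\end{equation}
and the background term receives a weight $\alpha$ close to $1-c$. Given a
slack $\eta\in(0,\frac14]$, we set
\begin{equation}\label{eq:param}
\omega=1-\epsilon_d,\quad \beta=(1-\eta)\epsilon_d,\quad \alpha=1-\beta^2,\quad
\zeta=\frac{\eta\,\epsilon_d\,\omega^3}{50},\quad
N=\left\lceil\frac{n}{(1-2\eta)^2\epsilon_d^2}\right\rceil .
\end{equation}

\begin{algo}[A Levenberg-Marquardt method using a reusable ensemble]
\label{alg:LM}\leavevmode
\begin{description}
\item[Initialization.] Choose an integer $k\ge1$. Start
Algorithm~\ref{alg:query} with $N$ as in~\eqref{eq:param} and
$m=\lceil\eta N/k\rceil$. Let $x_0=0$, and let $z_0$ be the empty vector.
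\item[For $j=0,1,\dots,k-1$.]\leavevmode
\begin{enumerate}
\item Query $\nabla\phi(x_j)$. If this adds a column to $A$, append a zero to
$z_j$.
\item Form $M$ by~\eqref{eq:M}, and abort if it is not positive definite.
Define
\[
F(z):=\tfrac12\|h(Az)\|^2+\tfrac\alpha2z^\top Mz,\qquad g_j:=\nabla F(z_j).
\]
\item If $F(z_j)\le\omega\epsilon_p^2/4$ or $\|g_j\|^2\le2\zeta^2F(z_j)$,
return $x_j$.
\item Let $H_j=A^\top J(x_j)^\top J(x_j)A+\alpha M$. For
$\gamma=1,2,4,\dots$, compute $s=-(H_j+\gamma I)^{-1}g_j$ until
$F(z_j+s)\le F(z_j)+\frac14g_j^\top s$.
\item Set $z_{j+1}=z_j+s$ and $x_{j+1}=Az_{j+1}$.
\end{enumerate}
\end{description}
\end{algo}

Adding a column to $Q$ and $A$ leaves the existing entries of $M$ unchanged.
Hence Step 1 preserves both the relation $x_j=Az_j$ and the value $F(z_j)$.
The same main ensemble provides the models and the function estimates of all
iterations, and rejected steps consume no members.

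\section{Probabilistic properties of the ensemble products}
\label{sec:proba}

Under a change of variables $x\mapsto Lx$, the members and the columns of $A$
are multiplied by $L$, the gradients and the columns of $Q$ are multiplied by
$L^{-\top}$, and $M$, $F$, $\|r\|$ and $G$ are unchanged. We may therefore
take $B=I$ when analyzing our algorithms, and we do so in the proofs of all
upper bounds.

\subsection{Deterministic accuracy}

\begin{definition}\label{def:acc}
Let $\zeta\in(0,\frac12]$. A realization of Algorithm~\ref{alg:query} is
\emph{$\zeta$-accurate} if, at every stage, all singular values of $B^{1/2}Q$
and of $c^{-1/2}B^{-1/2}(A-BQ)$ lie in $[1-\zeta,1+\zeta]$.
\end{definition}

The error $A-BQ$ is required to have a known size, and not only a small one.
This is what makes the background term computable.

\begin{lemma}\label{le:acc}
At every stage of a $\zeta$-accurate realization,
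\begin{gather}
\|\tilde B\lambda-B\lambda\|_{B^{-1}}\le
\frac{1+\zeta}{1-\zeta}\,\sqrt c\,\|\lambda\|_B
\quad\text{for all }\lambda\in\range Q,\label{eq:prod}\\
\|M-A^\top B^{-1}A\|\le6\zeta.\label{eq:gram}
\end{gather}
\end{lemma}

\begin{proof}
For $\lambda=Qw$, we have $\|(A-Q)w\|\le(1+\zeta)\sqrt c\,\|w\|$ and
$\|\lambda\|\ge(1-\zeta)\|w\|$, which gives~\eqref{eq:prod}. Moreover,
\[
A^\top A-M=\big[(A-Q)^\top(A-Q)-cI\big]-\big[Q^\top Q-I\big]
\]
has norm at most $(1+c)(2\zeta+\zeta^2)\le6\zeta$.
\end{proof}

\subsection{A key property}

We call a sequence of queries \emph{admissible} if each query, and the
decision to stop, is a measurable function of the current matrices $Q$ and $A$
and of a random seed that is independent of the members drawn by
Algorithm~\ref{alg:query}. No continuity or stability is required. The queries
of Algorithm~\ref{alg:LM} are admissible.

\begin{theorem}\label{th:key}
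Let $\zeta,\eta,\delta\in(0,\frac12]$, $k\ge1$, $N\ge n$ and
$m=\lceil\eta N/k\rceil$. Suppose that
\begin{equation}\label{eq:dim}
n\ \ge\ C\,\eta^{-1}\zeta^{-2}k^2\big(k+\log(1/\delta)\big).
\end{equation}
For any admissible sequence of at most $k$ queries, Algorithm~\ref{alg:query}
is almost surely well defined, draws at most $(1+2\eta)N$ members, and is
$\zeta$-accurate with probability at least $1-\delta$.
\end{theorem}

The proof is given in Appendix~\ref{sec:app}. It shows that, up to small
terms, the columns of $A-BQ$ are independent $\mathcal N(0,B/N)$ vectors,
however the queries are chosen. By~\eqref{eq:prod}, about $N$ members then
give the accuracy that one would get by drawing $N$ new members for each
query.

\section{Complexity analysis}
\label{sec:theory}

\subsection{Assumptions and deterministic results}

As in~\cite{BDKR}, we require a Lipschitz gradient and a bounded Jacobian. We
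state both conditions in the control variable.

\begin{assumption}\label{as:smooth}
There is $\nu\ge1$ such that $\|J(x)B^{1/2}\|^2\le\nu$ and
$\|\nabla\phi(x)-\nabla\phi(x')\|_B\le\nu\|x-x'\|_{B^{-1}}$ for all
$x,x'\in\real^n$.
\end{assumption}

The next three lemmas concern a realization of Algorithm~\ref{alg:LM} in which
Algorithm~\ref{alg:query} is $\zeta$-accurate, with the
parameters~\eqref{eq:param} and with $B=I$.

\begin{lemma}\label{le:equiv}
At every iteration, for all $z$, we have $\|Az-Qz\|\le\beta\|Qz\|$ and
\begin{equation}\label{eq:equiv}
\tfrac\omega2\|z\|\le\|Az\|\le3\|z\|,\qquad
\tfrac\omega2\|r(Az)\|^2\le2F(z)\le\tfrac32\|r(Az)\|^2 .
\end{equation}
Moreover, $0\prec M\preceq10I$, so the algorithm does not abort.
\end{lemma}

\begin{proof}
Since $\sqrt c\le(1-2\eta)\epsilon_d$ and $\zeta\le\eta/2$, the factor
in~\eqref{eq:prod} is at most $\beta$. Hence
\[
(1-\beta)(1-\zeta)\|z\|\le\|Az\|\le(1+\beta)(1+\zeta)\|z\|,
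\]
which gives the first part of~\eqref{eq:equiv}. By~\eqref{eq:gram}, we have
$\|M\|\le9+6\zeta\le10$ and
\[
\big|z^\top Mz-\|Az\|^2\big|\le24\zeta\omega^{-2}\|Az\|^2\le\tfrac12\|Az\|^2 .
\]
The remaining claims follow because $\omega\le\alpha\le1$.
\end{proof}

The following lemma is the source of the sharp constant. The gradient of
$\phi$ makes an angle of sine at most $\beta$ with the search space. An
unweighted background term would lead to a bound involving the tangent of this
angle, and the weight $\alpha$ turns it into the sine.

\begin{lemma}\label{le:stop}
A point returned by Algorithm~\ref{alg:LM} satisfies~\eqref{eq:test}.
\end{lemma}

\begin{proof}
We omit the index $j$ and write $r=r(x)$. If $F(z)\le\omega\epsilon_p^2/4$,
then $\|r\|\le\epsilon_p$ by~\eqref{eq:equiv}. Otherwise,
$\|g\|\le\zeta\sqrt{2F(z)}\le2\zeta\|r\|$.

Let $\lambda=-\nabla\phi(x)$, and let $\Pi$ be the orthogonal projector onto
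$\range A$. By Step 1, $\lambda=Qw$ for some $w$, so
$\|\lambda-\Pi\lambda\|\le\|Qw-Aw\|\le\beta\|\lambda\|$. Since
$\|\lambda\|^2=\|\Pi\lambda\|^2+\|\lambda-\Pi\lambda\|^2$, we obtain
\begin{equation}\label{eq:angle}
\|\lambda-\Pi\lambda\|\le\frac{\beta}{\sqrt\alpha}\,\|\Pi\lambda\| .
\end{equation}
The vector $v=\alpha x-\Pi\lambda$ lies in $\range A$ and satisfies
$A^\top v=g+\alpha(A^\top A-M)z$. Using~\eqref{eq:gram}, \eqref{eq:equiv} and
$\|x\|\le\|r\|$, we get
\[
\|v\|\le\frac2\omega\Big(2\zeta+\frac{12\zeta}{\omega}\Big)\|r\|
\le\frac{28\zeta}{\omega^2}\|r\| .
\]
Now $\nabla f(x)=x-\lambda$ is the sum of the orthogonal vectors
$\beta^2x+v$ and $\Pi\lambda-\lambda$. By~\eqref{eq:angle} and the triangle
inequality in $\real^2$,
\begin{align*}
\|\nabla f(x)\|
&\le\Big[\big(\beta^2\|x\|+\|v\|\big)^2
+\frac{\beta^2}{\alpha}\big(\alpha\|x\|+\|v\|\big)^2\Big]^{1/2}\\
&\le(\beta^4+\alpha\beta^2)^{1/2}\|x\|+(1+\beta^2/\alpha)^{1/2}\|v\|
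=\beta\|x\|+\alpha^{-1/2}\|v\| .
\end{align*}
Therefore $G(x)\le(1-\eta)\epsilon_d+28\zeta\omega^{-5/2}\le\epsilon_d$.
\end{proof}

\begin{lemma}\label{le:iter}
Under Assumption~\ref{as:smooth}, Algorithm~\ref{alg:LM} returns a point if
\begin{equation}\label{eq:k}
k=1+\left\lceil\frac{74\,\nu}{\zeta^2}
\log\frac{2\|h(0)\|^2}{\omega\,\epsilon_p^2}\right\rceil .
\end{equation}
\end{lemma}

\begin{proof}
Consider an iteration that reaches Step 4. Since $\|A\|\le3$, any
$\gamma\ge9\nu$ gives
\[
F(z_j+s)-F(z_j)\le g_j^\top s+\tfrac12s^\top(\alpha M+9\nu I)s
\le g_j^\top s+\tfrac12s^\top(H_j+\gamma I)s=\tfrac12g_j^\top s .
\]
A step is thus accepted with $\gamma\le18\nu$, and then
$\|H_j+\gamma I\|\le9\nu+10+18\nu\le37\nu$. Because the tests of Step 3 have
failed,
\[
F(z_{j+1})\le F(z_j)-\frac{\|g_j\|^2}{148\nu}
\le\Big(1-\frac{\zeta^2}{74\nu}\Big)F(z_j).
\]
We have $F(z_0)=\frac12\|h(0)\|^2$. Hence, if iteration $k-1$ is reached, then
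$F(z_{k-1})\le\omega\epsilon_p^2/4$.
\end{proof}

\subsection{Complexity bound}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:smooth} hold, and let $\epsilon_d\in(0,1)$,
$\eta\in(0,\frac14]$ and $\delta\in(0,\frac12]$. Define $\zeta$
by~\eqref{eq:param} and $k$ by~\eqref{eq:k}, and suppose that $n$
satisfies~\eqref{eq:dim}. Then Algorithm~\ref{alg:LM} draws at most
\[
(1+C\eta)\,\frac{n}{\epsilon_d^2}
\]
members in total. With probability at least $1-\delta$, it returns a point
satisfying~\eqref{eq:test}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:key}, at most $(1+2\eta)N\le(1+C\eta)n/\epsilon_d^2$
members are drawn, and the realization is $\zeta$-accurate with probability at
least $1-\delta$. On that event, Lemmas~\ref{le:equiv}--\ref{le:iter} apply.
\end{proof}

The right-hand side of~\eqref{eq:dim} does not involve $n$. The smoothness
constant, the initial residual, $\epsilon_p$ and $\delta$ determine from which
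dimension on the theorem applies, but they do not appear in the budget.

\subsection{A matching lower bound}

Let $\mathcal C_\nu$ be the class of instances $(h,B)$ that satisfy
Assumption~\ref{as:smooth} and $\|h(0)\|\le\nu\epsilon_p$. We show that a
point passing the test yields an estimate of the coefficients in a linear
regression. The Bayesian bound that we then use for regression is classical;
see Dicker~\cite{Dicker} and Mourtada~\cite{Mourtada}.

We need the following fact~\cite[Theorem II.13]{DS}. If a $p\times q$ matrix
with $p\ge q$ has independent $\mathcal N(0,1)$ entries, then with probability
at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:DS}
\text{all its singular values lie in }\
[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t].
\end{equation}

\begin{theorem}\label{th:lower}
Let $\eta\in(0,1]$ be such that $\bar\epsilon:=(1+\eta)\epsilon_d<1$, and let
$\bar\omega=1-\bar\epsilon$. There exist $\nu\le C\eta^{-3}\bar\omega^{-4}$
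and an affine map $h$ with the following property. For every method with
budget at most $n/\bar\epsilon^{\,2}$, there is a covariance $B$ with
$(h,B)\in\mathcal C_\nu$ for which the output satisfies~\eqref{eq:test} with
probability at most $C\exp(-\eta^2\bar\omega^2n/C)$.
\end{theorem}

\begin{proof}
We may assume that $\eta^2\bar\omega^2n$ exceeds a large constant, and that
the method receives exactly $N=\lceil n/\bar\epsilon^{\,2}\rceil$ members.
Write $x=(x_1,x')\in\real\times\real^{n-1}$, and set
\[
\Theta^2=\frac{40}{\eta\bar\omega^2},\qquad \kappa=(1+\Theta)^2,\qquad
\sigma^2=\frac{\eta}{16\kappa},\qquad \nu=\frac{\kappa}{\sigma^2},\qquad
\tau^2=\frac{\bar\epsilon^{\,2}}{1-\bar\epsilon^{\,2}} .
\]
For $\theta\in\real^{n-1}$, let
\[
h(x)=\frac{x-2\epsilon_pe_1}{\sigma},\qquad B=LL^\top,\qquad
L=\begin{pmatrix}1&\theta^\top\\0&I\end{pmatrix}.
\]
If $\|\theta\|\le\Theta$, then $\|L\|$ and $\|L^{-1}\|$ are at most
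$\sqrt\kappa$, and $(h,B)\in\mathcal C_\nu$.

\emph{Step 1: a successful output locates $\theta$.} Let $\|\theta\|\le\Theta$
and let $x$ satisfy~\eqref{eq:test}. Write $u=L^{-1}x=(u_1,x')$ and
$\lambda=(\lambda_1,\lambda')=-\nabla\phi(x)=-h(x)/\sigma$. Since
$L^{-1}e_1=e_1$,
\[
2\epsilon_p=\|u-\sigma L^{-1}h(x)\|\le\|u\|+\|h(x)\|\le\sqrt2\,\|r(x)\| .
\]
The first condition in~\eqref{eq:test} thus fails, and so
$\|u-L^\top\lambda\|=\|\nabla f(x)\|_B\le\epsilon_d\|r(x)\|$. It follows that
\[
\|x'\|^2\le\|h(x)\|^2=\sigma^2\|\lambda\|^2
\le\sigma^2\kappa\|L^\top\lambda\|^2
\le4\sigma^2\kappa\|r(x)\|^2=\tfrac\eta4\|r(x)\|^2 .
\]
Hence $u_1^2\ge(1-\frac\eta2)\|r(x)\|^2\ge\|r(x)\|^2/(1+\eta)>0$, and
\begin{equation}\label{eq:loc}
(u_1-\lambda_1)^2+\|\lambda_1\theta+\lambda'-x'\|^2
=\|u-L^\top\lambda\|^2\le\frac{\bar\epsilon^{\,2}}{1+\eta}\,u_1^2 .
\end{equation}
In particular, $\lambda_1\ne0$. The vector $\hat\theta=(x'-\lambda')/\lambda_1$
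can be computed from $x$ without knowing $\theta$ (we set $\hat\theta=0$ at
points where $\lambda_1=0$). With $t=\|\hat\theta-\theta\|$, the left-hand
side of~\eqref{eq:loc} equals $(u_1-\lambda_1)^2+\lambda_1^2t^2$, which is at
least $u_1^2t^2/(1+t^2)$. Therefore
\begin{equation}\label{eq:close}
\|\hat\theta-\theta\|^2\le\frac{\bar\epsilon^{\,2}}{1+\eta-\bar\epsilon^{\,2}}
\le\frac{\tau^2}{1+\eta}\le\Big(1-\frac\eta2\Big)\tau^2 .
\end{equation}

\emph{Step 2: this is unlikely.} Draw $\theta\sim\mathcal N(0,I/\varrho)$ with
$\varrho=\eta\bar\omega^2n/20$. By Markov's inequality, $\|\theta\|\le\Theta$
with probability at least $\frac12$. A member has the form
$(\theta^\top\xi'+\xi_1,\xi')$, with $(\xi_1,\xi')$ standard Gaussian. Let
$X\in\real^{N\times(n-1)}$ have the vectors $\xi'$ as rows. Given the members
and the seed of the method, $\theta$ is Gaussian with covariance
$\Sigma=(X^\top X+\varrho I)^{-1}$. Among balls of a given radius, the one
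centered at the mean has the largest Gaussian measure~\cite{Anderson}. The
probability of~\eqref{eq:close} is thus at most
\begin{equation}\label{eq:bayes}
\mathbb P\big(w^\top\Sigma w\le(1-\eta/2)\tau^2\big),
\end{equation}
where $w\sim\mathcal N(0,I_{n-1})$ is independent of $X$.

Since $\sqrt N-\sqrt n\ge\bar\omega\sqrt n$, the bound~\eqref{eq:DS} gives
$X^\top X\succeq\frac14\bar\omega^2nI$ outside an event of probability
$2e^{-\bar\omega^2n/8}$. In that case,
$\Sigma\succeq(1+\eta/5)^{-1}(X^\top X)^{-1}$. Next, $w^\top(X^\top X)^{-1}w$
is the ratio of independent $\chi^2_{n-1}$ and $\chi^2_{N-n+2}$
variables~\cite[Theorem 3.2.12]{Muirhead}, and
\[
\bar\omega n\le n/\tau^2\le N-n+2\le n/\tau^2+3 .
\]
By~\eqref{eq:DS} with $q=1$, this ratio is at least $(1-\eta/5)\tau^2$ outside
an event of probability $Ce^{-\eta^2\bar\omega n/C}$. Since
$(1-\eta/5)/(1+\eta/5)>1-\eta/2$, the quantity~\eqref{eq:bayes} is at most
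$Ce^{-\eta^2\bar\omega^2n/C}$. By Step 1, the success probability conditional
on $\|\theta\|\le\Theta$ is at most twice this bound. The same then holds for
some fixed $\theta$ in that ball.
\end{proof}

Let $N_\nu(n,\epsilon_d)$ be the smallest budget with which some method
satisfies~\eqref{eq:test} with probability at least $\frac23$ on every
instance of $\mathcal C_\nu$. Letting $n\to\infty$ and then $\eta\to0$ in
Theorems~\ref{th:upper} and~\ref{th:lower} gives the following result.

\begin{corollary}\label{co:smooth}
For every $\epsilon_d\in(0,1)$,
\[
\sup_{\nu\ge1}\,\liminf_{n\to\infty}\frac{N_\nu(n,\epsilon_d)}{n}
=\sup_{\nu\ge1}\,\limsup_{n\to\infty}\frac{N_\nu(n,\epsilon_d)}{n}
=\frac1{\epsilon_d^2}.
\]
\end{corollary}

The lower bound applies to methods that draw new ensembles, localize, inflate
or leave the span of the members. In particular, a total of $n$ members or
fewer cannot guarantee any tolerance $\epsilon_d<1$ in high dimension without
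further restrictions on the problem.

\section{Applications}
\label{sec:appli}

\subsection{Arbitrary observation operators}

Theorem~\ref{th:upper} requires the dimension to be large relative to $\nu$
and $1/\epsilon_d$. For small tolerances, Theorem~\ref{th:key} allows us to
remove both restrictions. We keep $\phi$ exact in the regularized subproblems,
and linearize only the error of a pilot estimate of $B^{-1}$. The subproblems
involve known data only. They are solved globally, so the result concerns the
number of members and not the computing time.

\begin{algo}[A regularized method for arbitrary observation operators]
\label{alg:gen}\leavevmode
\begin{description}
\item[Initialization.] Given $\epsilon,\eta>0$, set
\[
N=\lceil n/\epsilon^2\rceil,\quad N_0=\lceil\eta N\rceil,\quad
\Delta=8\epsilon/\sqrt\eta,\quad \gamma=\Delta/\eta,\quad
k=\lceil400\eta^{-3}\rceil .
\]
Start Algorithm~\ref{alg:query} with $m=\lceil\eta N/k\rceil$. Let $P$ be the
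inverse of the empirical covariance of $N_0$ other members, and let $x_0$
minimize $f_P(x):=\phi(x)+\frac12\|x\|_P^2$.
\item[For $j=0,1,\dots,k-1$.] Query $Px_j$, set $p_j=Px_j-P\tilde BPx_j$, and
let $x_{j+1}$ minimize
\[
f_P(x)+p_j^\top x+\tfrac\gamma2\|x-x_j\|_P^2 .
\]
\item[Selection.] Let $V$ and $V'$ be the empirical covariances of two new
ensembles of size $N_0$. Return the iterate $x_j$, $1\le j\le k$, that
minimizes
\[
T_j:=\frac{(x_j+V\nabla\phi(x_j))^\top P\,(x_j+V'\nabla\phi(x_j))}{2f_P(x_j)} .
\]
\end{description}
\end{algo}

The subproblems are continuous and coercive, and any measurable choice of
minimizers may be used. The vector $Px_j+p_j$ is one Newton-Schulz correction
of $Px_j$ toward $B^{-1}x_j$. The proof below follows the usual descent
argument for methods with inexact gradients.

\begin{theorem}\label{th:general}
There is a universal $\eta_0>0$ with the following property. Let
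$\eta\le\eta_0$, $\epsilon\le\eta^2$ and $n\ge C\eta^{-12}$. For every
continuously differentiable $h$ and every $B\succ0$, Algorithm~\ref{alg:gen}
draws at most $(1+C\eta)n/\epsilon^2$ members. With probability at least
$1-3\eta$, its output satisfies $G(x)\le(1+C\eta)\epsilon$.
\end{theorem}

\begin{proof}
This method also commutes with linear changes of variables, so we take $B=I$.
The queries are admissible, with the pilot ensemble as the seed.
Theorem~\ref{th:key} applies with $\zeta=\delta=\eta$, and the total number of
members is at most $(1+2\eta)N+3N_0\le(1+C\eta)n/\epsilon^2$. For $\eta_0$
small, we have $\Delta\le\eta$ and $\Delta^2\le64\eta\epsilon$.
By~\eqref{eq:DS} with $t=\sqrt n$, the eigenvalues of $P^{-1/2}$ lie within
$\Delta/4$ of one, except with probability $2e^{-n/2}\le\eta$. Thus, with
probability at least $1-2\eta$, the realization is $\eta$-accurate and
$\|P-I\|\le\Delta$. We work on this event.

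\emph{Step 1: one iteration.} Write $f_j=f(x_j)$ and $G_j=G(x_j)$, and let
\[
e=p_j-(I-P)x_j=-(I-P)^2x_j-P(\tilde BPx_j-Px_j).
\]
By~\eqref{eq:prod}, $\|e\|\le(1+C\eta)\epsilon\|x_j\|$, and so
$\|e\|^2\le2(1+C\eta)\epsilon^2f_j$. Let $d=x_{j+1}-x_j$ and $v=e+\gamma d$.
We have $f=f_P+\frac12x^\top(I-P)x$ and $(1+\gamma)\Delta\le2\eta\gamma$.
Comparing the values of the subproblem at $x_{j+1}$ and $x_j$ therefore gives
$f_{j+1}-f_j\le-e^\top d-\frac\gamma2(1-2\eta)\|d\|^2$. Consequently,
\[
2\gamma(f_{j+1}-f_j)\le\|e\|^2-\|v\|^2+2\eta\|v-e\|^2
\le(1+4\eta)\|e\|^2-(1-4\eta)\|v\|^2 .
\]
The optimality condition of the subproblem reads
$\nabla f(x_{j+1})=-v+(1+\gamma)(I-P)d$. It implies
$\|\nabla f(x_{j+1})\|\le\|v\|+2\eta(\|v\|+\|e\|)$. Combining these bounds, we
find a universal $C_1$ such that
\begin{equation}\label{eq:descent}
\gamma(f_{j+1}-f_j)\le(1+C_1\eta)\,\epsilon^2f_j-(1-C_1\eta)\,G_{j+1}^2f_{j+1}.
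\end{equation}

\emph{Step 2: some iterate is good.} Suppose that
$(1-C_1\eta)G_j^2\ge(1+C_1\eta+\eta)\epsilon^2$ for all $1\le j\le k$. Since
$(1+C_1\eta+\eta)\epsilon^2\le\gamma$, inequality~\eqref{eq:descent} yields
\[
f_{j+1}\le\Big(1-\frac{\eta\epsilon^2}{2\gamma}\Big)f_j
=\Big(1-\frac{\eta^3\Delta}{128}\Big)f_j ,
\]
and so $f_k<e^{-3\Delta}f_0$. On the other hand, $x_0$ minimizes $f_P$ and
$(1-\Delta)f\le f_P\le(1+\Delta)f$. This gives
$f_k\ge\frac{1-\Delta}{1+\Delta}f_0\ge e^{-3\Delta}f_0$, a contradiction.
Hence $\min_{1\le j\le k}G_j^2\le(1+C\eta)\epsilon^2$.

\emph{Step 3: selection.} Condition on everything except $V$ and $V'$. Fix
$j$, and write $g=\nabla f(x_j)$, $\lambda=\nabla\phi(x_j)=g-x_j$ and
$S=\|g\|^2+2\epsilon^2f_j$, so that $\epsilon^2\|\lambda\|^2\le2S$. The
numerator of $T_j$ is $(g+w)^\top P(g+w')$, where $w=(V-I)\lambda$ and
$w'=(V'-I)\lambda$. These two vectors are independent and centered, with
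covariance
\[
\Gamma=\frac{\|\lambda\|^2I+\lambda\lambda^\top}{N_0}\preceq\frac{4S}{\eta n}I .
\]
The numerator thus has mean $g^\top Pg$ and variance
$2g^\top P\Gamma Pg+\operatorname{tr}(P\Gamma P\Gamma)\le CS^2/(\eta^2n)$. By
Chebyshev's inequality, all $k$ numerators are within their respective
$\eta S$ of their means, except with probability $Ck/(\eta^4n)\le\eta$. In
that case, $|T_j-G_j^2|\le C\eta(G_j^2+\epsilon^2)$ for all $j$. By Step 2,
the selected iterate satisfies $G_j^2\le(1+C\eta)\epsilon^2$.
\end{proof}

Define $N_\infty(n,\epsilon_d)$ as $N_\nu(n,\epsilon_d)$, but over all
continuously differentiable $h$ and all $B\succ0$. Applying
Theorem~\ref{th:general} with $\epsilon=\epsilon_d/(1+C\eta)$, together with
Theorem~\ref{th:lower}, gives the following result.

\begin{corollary}\label{co:general}
As $n\to\infty$ and $\epsilon_d\to0$, at any relative speed,
$N_\infty(n,\epsilon_d)=(1+o(1))\,n/\epsilon_d^2$.
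\end{corollary}

\subsection{The empirical covariance formulation}

The ensemble objective in~\cite[Section 5.1]{BDKR} is
$\hat f(x)=\phi(x)+\frac12\|x\|_{\hat B^{-1}}^2$, up to an immaterial choice
of normalization for $\hat B$. We now show that minimizing it does not attain
the optimal budget. When $n\to\infty$ and $n/N\to c\in(0,1)$, the extreme
eigenvalues of $B^{-1/2}\hat BB^{-1/2}$ converge in probability to
$(1\pm\sqrt c)^2$~\cite{Geman,Silverstein}. Below, $o(1)$ refers to this limit.

\begin{proposition}\label{pr:plugin}
For every instance, all stationary points $x$ of $\hat f$ satisfy
\[
G(x)\le(1-\sqrt c)^{-2}-1+o(1).
\]
Conversely, let $\sigma\in(0,1]$, $B=I$ and
$h(x)=(\sqrt{1+\|x\|^2}-4)/\sigma$, so that Assumption~\ref{as:smooth} holds
with $\nu=3/\sigma^2$. With probability tending to one, every global minimizer
$x$ of $\hat f$ satisfies $\|r(x)\|\ge\sqrt3$ and
\[
G(x)\ge\frac{1-(1+\sqrt c)^{-2}}{\sqrt{1+4\sigma^2}}-o(1).
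\]
\end{proposition}

\begin{proof}
With $B=I$, a stationary point of $\hat f$ satisfies
$\nabla f(x)=(I-\hat B^{-1})x$. This proves the first claim.

For the second, let $\mu$ be the largest eigenvalue of $\hat B$. We may assume
that $\mu\ge1$. Since $\phi$ depends only on $\|x\|$, a minimizer satisfies
$\hat Bx=\mu x$. The number $t=\sqrt{1+\|x\|^2}$ then minimizes
$(t^2-1)/\mu+(t-4)^2/\sigma^2$ over $t\ge1$, so that
$t=4/(1+\sigma^2/\mu)\ge2$. It follows that $\|x\|\ge\sqrt3$ and
$|h(x)|=\sigma t/\mu\le2\sigma\|x\|$, while
$\|\nabla f(x)\|=(1-1/\mu)\|x\|$.
\end{proof}

Both bounds are equivalent to $2\sqrt c$ as $c$ and $\sigma$ tend to zero. In
the worst case, minimizing $\hat f$ therefore needs about $4n/\epsilon_d^2$
members for small $\epsilon_d$. One smooth scalar observation is enough to
produce this behavior.

\section{Conclusion}
\label{sec:conc}

We have shown that a variational problem with a sampled background covariance
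requires asymptotically $n/\epsilon_d^2$ members to pass the scaled gradient
test, whether the observation operator is linear or not. This bears on both
issues raised in~\cite{BDKR}. The correlations caused by sharing an ensemble
can be removed with a vanishing fraction of additional members. Using fewer
than $n$ members in total, on the other hand, gives no worst-case guarantee
below $\epsilon_d=1$ in the background metric.

Several questions remain. The dimension thresholds in Theorems~\ref{th:upper}
and~\ref{th:general} are large polynomials that we did not try to optimize,
and we have not tested the methods numerically. For arbitrary observation
operators, we obtain the constant only as $\epsilon_d\to0$, and we do not know
whether it remains $1/\epsilon_d^2$ at a fixed tolerance. It would also be of
interest to combine Algorithm~\ref{alg:query} with localization, under
structural assumptions on the covariance such as those of~\cite{AS}.

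\appendix
\section{Proof of Theorem~\ref{th:key}}
\label{sec:app}

\begin{proof}
Take $B=I$ and let $\rho=\sqrt{k+\log(1/\delta)}$. Since $cm\ge\eta n/k$,
condition~\eqref{eq:dim} gives
\begin{equation}\label{eq:small}
\sqrt k\,\rho\,\big(N^{-1/2}+m^{-1/2}\big)\le\varepsilon_0\,\zeta\sqrt c ,
\end{equation}
where the universal constant $\varepsilon_0$ can be made as small as we wish
by enlarging the constant in~\eqref{eq:dim}. It also gives
$k\le\min\{m,\eta n\}$. The number of members is therefore at most
$N+km\le(1+2\eta)N$.

By adding further queries, for instance coordinate vectors, we may assume that
exactly $k$ columns are created. It suffices to bound the singular values of
the final matrices, since these bounds pass to their leading columns. Let
$\Lambda_i$ be the span of the first $i$ queries that create a column. The
matrix $V_i$ is independent of $\Lambda_i$ and $m\ge k$, so $V_i$ is almost
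surely positive definite on $\Lambda_i$. Hence $q_i$ is well defined, and
$\Lambda_i$ is the span of $q_1,\dots,q_i$. Let $\bar q_i$ be the unit vector
of $\Lambda_i\cap\Lambda_{i-1}^\perp$ with $\bar q_i^\top q_i>0$.

\emph{Step 1: the law of the products.} Introduce auxiliary standard Gaussian
vectors of $\real^n$, independent of everything else. Let $w_i'$ be the
projection of the $i$-th one onto $\Lambda_i$. Let $\mathcal F_i$ be generated
by the seed, all validation ensembles, the vectors $a_1,\dots,a_i$ and the
first $i$ auxiliary vectors. By admissibility, $\Lambda_i$, $q_i$ and
$\bar q_i$ are $\mathcal F_{i-1}$-measurable.

We claim that, given $\mathcal F_{i-1}$, the matrix $NW_{i-1}$ has the law of
$\Xi\Xi^\top$, where $\Xi$ has $N-i+1$ independent columns that are standard
Gaussian in $\Lambda_{i-1}^\perp$. This holds for $i=1$. Suppose that it holds
for $i$. Then $W_{i-1}$ vanishes on $\Lambda_{i-1}$, so
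\begin{equation}\label{eq:ai}
a_i=(\bar q_i^\top q_i)\,W_{i-1}\bar q_i .
\end{equation}
Write $\Xi=\bar q_iv^\top+\Xi'$, where $v$ is standard Gaussian in
$\real^{N-i+1}$, the columns of $\Xi'$ are standard Gaussian in
$\Lambda_i^\perp$, and $v$ and $\Xi'$ are independent. With $t_i=\|v\|$ and
$w_i=\Xi'v/t_i$, Step 3 of Algorithm~\ref{alg:query} gives
\begin{equation}\label{eq:schur}
NW_{i-1}\bar q_i=t_i^2\,\bar q_i+t_iw_i,\qquad
NW_i=\Xi'\big(I-vv^\top/t_i^2\big)\Xi'^\top .
\end{equation}
In particular, $q_i^\top a_i>0$ almost surely. By rotational invariance of
$\Xi'$, the variables $t_i$, $w_i$ and $W_i$ are independent given
$\mathcal F_{i-1}$. Moreover, $t_i^2\sim\chi^2_{N-i+1}$, the vector $w_i$ is
standard Gaussian in $\Lambda_i^\perp$, and $NW_i$ has the claimed law with
$N-i$ columns in $\Lambda_i^\perp$. Given $\mathcal F_{i-1}$, knowing $a_i$ is
equivalent to knowing $(t_i,w_i)$. This proves the claim for $i+1$.

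The vector $\bar w_i=w_i+w_i'$ is $\mathcal F_i$-measurable, and it is
standard Gaussian in $\real^n$ given $\mathcal F_{i-1}$. The $n\times k$
matrix $Z=[\bar w_1\ \cdots\ \bar w_k]$ therefore has independent
$\mathcal N(0,1)$ entries.

\emph{Step 2: concentration.} Let $\bar V_i$ be the compression of $V_i$ to
$\Lambda_i$. We apply~\eqref{eq:DS} with $t=\sqrt{2\log(8k/\delta)}$ to $Z$,
to the Gaussian vectors whose norms are $t_i$ and $\|w_i'\|$, and to the
projection of the $i$-th validation ensemble onto $\Lambda_i$. The last
application is valid because that ensemble is independent of $\Lambda_i$.
There are $3k+1$ events. Thus, with probability at least $1-\delta$, the
singular values of $Z$ are within $C\rho$ of $\sqrt n$, and for all $i$,
\[
|t_i-\sqrt N|\le C\rho,\qquad \|w_i'\|\le C\rho,\qquad
\|\bar V_i-I\|\le C\rho/\sqrt m\le\tfrac12 .
\]
We work on this event.

\emph{Step 3: the singular values.} The vector $\bar V_iq_i$ lies in
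$\Lambda_i$ and is orthogonal to $\Lambda_{i-1}$. Hence
$q_i=\bar V_i^{-1}\bar q_i/(\bar q_i^\top\bar V_i^{-1}\bar q_i)^{1/2}$, and so
\begin{equation}\label{eq:qi}
\|q_i-\bar q_i\|\le C\rho/\sqrt m .
\end{equation}
The vectors $\bar q_i$ are orthonormal. The singular values of $Q$ are
therefore within $C\sqrt k\,\rho/\sqrt m$ of one.

Next, by~\eqref{eq:schur},
\[
W_{i-1}\bar q_i-\bar q_i-\frac{\bar w_i}{\sqrt N}
=\Big(\frac{t_i^2}{N}-1\Big)\bar q_i
+\Big(\frac{t_i}{\sqrt N}-1\Big)\frac{w_i}{\sqrt N}-\frac{w_i'}{\sqrt N}.
\]
Since $\|w_i\|\le\|\bar w_i\|\le2\sqrt N$, the right-hand side has norm at
most $C\rho/\sqrt N\le1$. In particular, $\|W_{i-1}\bar q_i\|\le4$. Together
with~\eqref{eq:ai} and~\eqref{eq:qi}, this shows that each column of
$A-Q-Z/\sqrt N$ has norm at most $C\rho(N^{-1/2}+m^{-1/2})$. The singular
values of $A-Q$ are thus within $C\sqrt k\,\rho\,(N^{-1/2}+m^{-1/2})$ of
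$\sqrt c$. By~\eqref{eq:small} with $\varepsilon_0$ small enough, the
realization is $\zeta$-accurate.
\end{proof}

\end{document}
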